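\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\wh}{\widehat}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ys}{y^*_\tau}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Limits of Consistency for Quantile-Optimal Treatment Regimes in Observational Studies with Additive Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interactive $Q$-learning estimates two-stage, binary treatment regimes that maximize an exceedance probability or a quantile, assuming an independent additive error. We ask whether consistency is attainable in observational studies with no unmeasured confounding, strict positivity, and no smoothness in the outcome model. For probabilities it always is. For quantiles we give an exact criterion. Suppose that the error law and an atomless baseline covariate law are known, and that the first-stage propensity lies in a given Borel class. Then a pointwise consistent estimator of the optimal regime exists if and only if the quantile level lies outside the convex hull of the heights at which the error distribution function is flat, or the class admits shrinking confidence balls. With bounded errors, for example, H\"older continuity of the propensity suffices, but continuity does not. The impossibility persists when the optimal quantile itself is known. The two stages behave differently. An unknown second-stage propensity is harmless if the error law is known, but rules out consistency if the error is known only to be bounded, even with a randomized first stage.
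\end{abstract}

\section{Introduction}

A dynamic treatment regime tells a clinician which treatment to give at each visit, in light of what has been observed so far. Regimes that maximize the mean outcome can be estimated by regression (Murphy, 2003; Robins, 2004) or by direct search (Zhang et al., 2013). A minimal requirement of either approach is pointwise consistency: under each fixed law in the model, the value of the estimated regime should converge to the optimal value.

Linn, Laber and Stefanski (2014), henceforth LLS, replace the mean by a threshold-exceedance probability (TIQ-learning) or a quantile (QIQ-learning). They give a consistency theorem for each method and indicate that both extend from randomized trials to observational data. Later estimators of quantile-optimal regimes use direct search (Wang et al., 2018) or repeated classification (Xia et al., 2025). The rates of Xia et al.\ for continuous outcomes assume that nuisance estimators converge polynomially and that the survival function has a slope bounded away from zero near the optimum.

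Two lines of work give negative results. The first lets the unfavorable law change with the sample size. It includes worst-case regret bounds for quantile objectives (Guggenberger et al., 2026; Alipour-Vaezi et al., 2026), and the theorem of Robins and Ritov (1997) that an unknown propensity precludes \emph{uniformly} consistent estimation of a causal mean; see also Aronow et al.\ (2021). Such bounds are compatible with pointwise consistency. The second line studies pointwise estimation and testing through the topology of the model (Le Cam and Schwartz, 1960; Dembo and Peres, 1994). Pointwise impossibility results were recently obtained for tests of conditional independence (Boeken et al., 2026; Sutherland, 2026).

Neither line decides whether a quantile-optimal regime can be learned. A regime need not settle any hypothesis, because it can hedge by giving a safer treatment to a small share of patients. To our knowledge, no earlier result excludes pointwise consistency for this problem.

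We determine when consistency is possible in the model of LLS, taking the error law and the baseline covariate law as known. If the quantile level lies between two heights, possibly equal, at which the error distribution function is flat, then consistency requires a data-driven error bound for the first-stage propensity. Such a bound is also sufficient. At other levels nothing beyond positivity is required. Bounded errors and integer-valued errors fall in the first case at every level. We also show that knowledge of the error law substitutes for randomization at the second stage, and that consistency can fail when both are absent.

Our lower bounds borrow from Robins and Ritov (1997) the idea of hiding confounding in fast oscillations, and from the topological literature the use of Baire category. The new constructions force an estimator to give up its hedge before the confounding becomes visible, and they do so infinitely often under a single law.

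\section{Consistency in the Interactive $Q$-learning model}

We observe $n$ independent copies of $(X_1,A_1,X_2,A_2,Y)$, with Euclidean covariates and treatments in $\{-1,1\}$. The histories are $H_1=X_1$ and $H_2=(H_1,A_1,X_2)$, and a regime $\pi=(\pi_1,\pi_2)$ maps histories to treatments. As in LLS, we assume consistency of potential outcomes, sequential ignorability, and
\begin{equation}\label{model}
Y=m(H_2)+A_2c(H_2)+\epsilon,\qquad \epsilon\sim F\text{ independent of }(H_2,A_2).
\end{equation}

Fix $\tau\in(0,1)$, $\kappa\in(0,1/2)$ and an atomless law $\mu$ for $H_1$. Write $\|\cdot\|$ for the norm of $L^2(\mu)$, and let $\cE$ be a subset of $\cE_\kappa=\{e\in L^2(\mu):\kappa\le e\le1-\kappa\}$. The model $\cP(F,\cE)$ consists of the laws satisfying \eqref{model} for which $H_1\sim\mu$, the propensity $e(h)=P(A_1=1\mid H_1=h)$ belongs to $\cE$, and $P(A_2=1\mid H_2)\in[\kappa,1-\kappa]$. The Borel functions $m$ and $c$ and the conditional law of $X_2$ are unrestricted.

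Let $F^\pi$ be the distribution function of the outcome under $\pi$, and put
\[
q^\pi=\inf\{y:F^\pi(y)\ge\tau\},\qquad \ys=\sup_\pi q^\pi .
\]
Thus $q^\pi>y$ if and only if $F^\pi(y)<\tau$. The optimal second-stage rule is $\pi_2^*=\operatorname{sgn}(c)$. Define
\begin{align*}
K(y\mid h,a)&=E\big[F\{y-m(H_2)-|c(H_2)|\}\mid H_1=h,A_1=a\big],\\
\Lambda(B,y)&=\int_BK(y\mid h,1)\,d\mu+\int_{B^c}K(y\mid h,-1)\,d\mu .
\end{align*}
If $B=\{h:\pi_1(h)=1\}$, then
\begin{equation}\label{dom}
F^\pi(y)\ge\Lambda(B,y),\quad\text{with equality when }\pi_2=\pi_2^*.
\end{equation}
The first-stage contrast of LLS is $d(h,y)=K(y\mid h,-1)-K(y\mid h,1)$, and their rule for threshold $y$ is $\Gamma(h,y)=\operatorname{sgn}\{d(h,y)\}$.

An estimator $\wh\pi_n$ is a regime that is jointly measurable in the data and the history. It may be randomized and may depend on the model. It is \emph{consistent} over a model if $q^{\wh\pi_n}\to\ys$ in probability under each law in the model.

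\subsection{Plateaus and certifiable propensities}

Call $p$ a \emph{plateau level} of $F$ if $F=p$ on some nonempty open interval. Let $\cI_F$ be the convex hull of the plateau levels. For normal errors $\cI_F$ is empty. For bounded or integer-valued errors it contains $(0,1)$.

Call $\cE$ \emph{certifiable} if there are statistics $\wh e_n$ and $\wh r_n\ge0$, computed from the pairs $(H_{1i},A_{1i})$, such that for each fixed $e\in\cE$,
\[
\wh r_n\to0\text{ in probability},\qquad P(\|\wh e_n-e\|\le\wh r_n)\to1 .
\]
Neither uniformity in $e$ nor a rate is required. A consistent $\wh e_n$ always exists (Stone, 1977), so the restriction lies entirely in the error bound.

\subsection{An estimator that uses error bounds}

When $F$ is known, the second-stage contrast has an error bound without any model for the second-stage propensity.

\begin{lem}\label{contrast}
For each $F$ there are statistics $\wh c$ and $\wh u>0$ with the following properties under every law in $\cP(F,\cE_\kappa)$. First, $\wh u\to0$ in probability. Second, with probability tending to one, the set $\{h_2:|\wh c(h_2)-c(h_2)|>\wh u\}$ has probability at most $\wh u$ under the law of $H_2$.
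\end{lem}

Let $\pi^{(1)},\pi^{(2)},\dots$ be first-stage rules that are dense for convergence in $\mu$-measure. Write $e(1\mid h)=e(h)$ and $e(-1\mid h)=1-e(h)$. The algorithm below combines the adjusted outcome of Robins (2004) with a small reduction of the quantile level, a classical device for non-unique quantiles (Feldman and Tucker, 1966).

\medskip
\noindent\underline{\bf Certified quantile algorithm:}
\begin{enumerate}[leftmargin=.7in]
\item[CQ.1] On half of the sample compute $(\wh c,\wh u)$ and $(\wh e,\wh r)$, truncating $\wh e$ to $[\kappa,1-\kappa]$. If $\cE$ is not certifiable, use any universally consistent $\wh e$ and set $\wh r=0$. Put $\wh\delta=(\wh r+\wh u)/\kappa+n^{-1/3}$.
\item[CQ.2] Let $\wh Y=Y-A_2\wh c(H_2)+|\wh c(H_2)|$. For $j\le n$, let $\wh F_j(y)$ be the average over the other half of
\[
\one\{A_1=\pi^{(j)}(H_1),\ \wh Y\le y\}/\wh e(A_1\mid H_1).
\]
\item[CQ.3] Choose $j\le n$ to maximize $\inf\{y:\wh F_j(y)\ge\tau-\wh\delta\}$. Return $\wh\pi_n=(\pi^{(j)},\operatorname{sgn}\wh c)$.
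\end{enumerate}

\subsection{Theoretical results}

All proofs are in Section \ref{supp}.

\begin{thm}\label{main}
(Criterion for consistency) Let $F$ be any distribution function and let $\cE\subset\cE_\kappa$ be Borel. A consistent estimator over $\cP(F,\cE)$ exists if and only if $\tau\notin\cI_F$ or $\cE$ is certifiable. In either case CQ.1--CQ.3 is consistent.
\end{thm}

Necessity holds in two stronger forms. The first gives a loss of fixed size. The second applies even when the optimal quantile is supplied to the estimator.

\begin{thm}\label{first}
(First-stage lower bounds) Let $\cE$ be Borel and not certifiable. Let $\cP_0$ consist of the laws in $\cP(F,\cE)$ with scalar $X_2$, with $A_2$ assigned by a fair coin, and with $Y=X_2-1+A_2+\epsilon$.
\begin{enumerate}
\item[(A)] If $\tau$ is interior to $\cI_F$, there is $b>0$, depending only on $F$ and $\tau$, such that every estimator satisfies
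\begin{equation}\label{loss}
\limsup_{n\to\infty}P\big(q^{\wh\pi_n}\le\ys-b\big)\ge1/2
\end{equation}
under some fixed $P\in\cP_0$ with bounded $X_2$. If $\epsilon$ is bounded, any $b>0$ may be used.
\item[(B)] If $\tau\in\cI_F$, no estimator is consistent over the laws in $\cP_0$ that have $\ys=0$ and $d(h,0)<0$ for all $h$.
\end{enumerate}
\end{thm}

Theorem \ref{main} asks only for positivity at the second stage. This depends on knowing $F$.

\begin{thm}\label{second}
(Second-stage lower bound) Let $\cP_1$ be the union of the models $\cP(F,\{1/2\})$ over all mean-zero laws $F$ with a density and bounded support. For every $\tau\in(0,1)$ and $b>0$, every estimator satisfies \eqref{loss} under some fixed $P\in\cP_1$. The functions $m$ and $c$ of this law need not be bounded.
\end{thm}

\begin{rmrk}
The laws in Theorem \ref{first}(B) satisfy assumption A5 of LLS, which excludes first-stage ties at $\ys$. They fall under case (C) of Lemma 2.6 of LLS, where $\Gamma(\cdot,\ys)$ is not optimal. Step QIQ.4b of LLS treats that case by lowering the threshold by a small amount. Part (B) shows that no way of choosing this amount from the data is consistent, although $m$, $c$, $F$, $\mu$ and $\ys$ are all known.
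\end{rmrk}

\begin{rmrk}\label{thresh}
Exceedance probabilities have no such obstruction. For each threshold $\lambda$, one estimator satisfies $F^{\wh\pi_n}(\lambda)\to\inf_\pi F^\pi(\lambda)$ in probability under every law in $\bigcup_F\cP(F,\cE_\kappa)$. We recall the standard argument in Section \ref{suff}.
\end{rmrk}

\section{Examples}\label{examples}

\subsection{Propensity models}

Let $\mu$ be uniform on $[0,1]$, let $\kappa\le1/3$, and let $\epsilon$ be bounded with known law. For every $\tau$, Theorem \ref{main} gives the following answers, which are verified in Section \ref{cores}.

\begin{center}
\begin{tabular}{lc}
What is known about $e\in\cE_\kappa$ & Consistent estimator exists\\
\hline
H\"older, with unknown positive order and constant & Yes\\
Continuous & No\\
Measurable, with values in $\{1/3,2/3\}$ & Yes\\
Measurable, with values in $\{1/3,1/2,2/3\}$ & No
\end{tabular}
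\end{center}

The last two rows show that the criterion is not a smoothness condition. With two values, a region where the propensity appears to be $1/2$ is known to be unresolved. With three values, the same appearance could be the truth.

\subsection{The plug-in rule}

Theorem 2.8 of the arXiv version of LLS asserts consistency of the plug-in rule $\wh\Gamma(\cdot,\wh y^*_\tau)$ under their assumptions A1--A5. These allow plateaus, and the statement needs a further condition even in a randomized trial.

Take $\tau=1/2$, $\epsilon$ uniform on $[-1,1]$, $H_1$ uniform on $[1/4,3/4]$, and $Y=X_2-1+A_2+\epsilon$. If $A_1=-1$, let $X_2=0$. If $A_1=1$, let $X_2=-10$ with probability $H_1$ and $X_2=10$ otherwise. Then $\ys=1/2$ and $d(h,\ys)=3/4-h$, so A5 holds. Use the true $m$, $c$, $F$ and conditional law of $(m,c)$ as estimators, so that A1--A4 hold.

Step QIQ.2 averages over the observed values of $H_1$. With probability $1/2$ their mean is below $1/2$. On that event $\wh y^*_\tau\in(9,11)$, the plug-in rule gives $A_1=1$ to everyone, and its median outcome is $-9$. Lowering the level as in CQ.3 repairs this example. Under the conditions of Theorem \ref{first}, no repair exists.

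\section{Discussion}

Threshold-optimal regimes come arbitrarily close to the optimal quantile, and each can be estimated consistently in value. Our results show that this does not make the quantile problem learnable. When plateaus at height $\tau$ are possible, an estimator must also know how accurate its own evaluations are. Randomization supplies that knowledge. At the second stage, a known error law supplies it too.

Each lower bound is built around laws under which some regime has a distribution function that is flat at height exactly $\tau$. We do not claim that such laws are common. We show that, under the stated conditions, no estimator handles both them and their neighbors. We have not characterized the second-stage propensity classes that permit consistency when $F$ is unknown, nor extended the necessity criterion to models that link $e$ to an unknown $\mu$.

\section{Supplementary Materials}\label{supp}

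\subsection{Sufficiency in Theorem \ref{main}}\label{suff}

\begin{proof}[Proof of Lemma \ref{contrast}]
We use a deconvolution loss in the manner of Stefanski and Carroll (1990). Let $\varphi$ be the characteristic function of $F$, and choose $t_0>0$ with $|\varphi|\ge1/2$ on $[0,t_0]$. Put
\[
\ell(z)=1-\frac1{t_0}\int_0^{t_0}\operatorname{Re}\frac{\exp(\mathrm{i}tz)}{\varphi(t)}\,dt .
\]
Then $|\ell|\le3$ and $E\ell(\epsilon+x)=1-\sin(t_0x)/(t_0x)$. This lies between $C^{-1}\min(1,x^2)$ and $C\min(1,x^2)$ for a constant $C$ depending only on $t_0$.

Enumerate as $(m_j,c_j)$ the pairs of finite rational combinations of indicators of dyadic cubes. They are dense for convergence in probability under every law of $H_2$. Hence $R_j=E\ell(Y-m_j-A_2c_j)$ satisfies $\min_{j\le n}R_j\to0$. Since $\max_{a=\pm1}|x+ax'|\ge|x'|$, positivity gives
\[
R_j\ge(\kappa/C)\,E\min\{1,(c_j-c)^2\}.
\]
By Hoeffding's inequality, the empirical risks satisfy $\max_{j\le n}|\wh R_j-R_j|\le n^{-1/3}$ with probability tending to one. Let $j\le n$ minimize $\wh R_j$. Set $\wh c=c_j$ and $\wh u^3=(C/\kappa)(|\wh R_j|+n^{-1/3})$. Then $\wh u\to0$ in probability, and Markov's inequality gives the second claim.
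\end{proof}

\begin{proof}[Consistency of CQ.1--CQ.3]
Condition on the first half of the sample. With probability tending to one, all $\wh F_j(y)$ are within $n^{-1/3}$ of their conditional means. This follows from monotonicity in $y$, which gives $O(n^{1/3})$ brackets of mean width $n^{-1/3}/2$ for each $j$, and from Hoeffding's inequality. Replacing $\wh e$ by $e$ changes each mean by at most $\|\wh e-e\|/\kappa$.

The true weights define a probability law with density at most $1/\kappa$ relative to $P$. Put $\wh\pi_2=\operatorname{sgn}\wh c$. Under the weighted law, $m+\wh\pi_2c+\epsilon$ and $m+|c|+\epsilon$ have the distribution functions of the regimes $(\pi^{(j)},\wh\pi_2)$ and $(\pi^{(j)},\pi_2^*)$. Both variables are within $2|\wh c-c|$ of $\wh Y$. Put $\delta=(\|\wh e-e\|+\wh u)/\kappa+n^{-1/3}$. With probability tending to one, for all $j\le n$ and all $y$,
\begin{equation}\label{sand}
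F^{\pi^{(j)},\wh\pi_2}(y-2\wh u)-\delta\le\wh F_j(y)\le F^{\pi^{(j)},\pi_2^*}(y+2\wh u)+\delta .
\end{equation}
Here $\delta$, $\wh\delta$ and $\wh u$ tend to zero in probability.

Fix $y<y'<y''<\ys$. By density, some fixed $j$ has $F^{\pi^{(j)},\pi_2^*}(y'')<\tau$. The right side of \eqref{sand} gives $\wh F_j(y'+2\wh u)<\tau-\wh\delta$ with probability tending to one. The index selected in CQ.3 then satisfies the same inequality, and the left side of \eqref{sand} gives
\begin{equation}\label{almost}
F^{\wh\pi_n}(y')<\tau+\delta-\wh\delta .
\end{equation}
If $\cE$ is certifiable, then $P(\delta\le\wh\delta)\to1$, so $P(q^{\wh\pi_n}>y')\to1$.

Suppose instead that $\tau\notin\cI_F$. We claim that for some $\zeta>0$, every regime with $F^\pi(y)\ge\tau$ has $F^\pi(y')\ge\tau+\zeta$. Together with \eqref{almost}, this gives $P(q^{\wh\pi_n}>y)\to1$.

If the claim fails, a sequence of regimes has distribution functions converging to $\tau$ on $[y,y']$. The laws of $m+\pi_2c$ under these regimes are tight, by positivity and the bound $|m|+|c|$. Let $U$ have a subsequential limit law and be independent of $\epsilon$. The distribution function of $U+\epsilon$ equals $\tau$ on $(y,y')$. Hence $F$ is almost surely constant on $(y-U,y'-U)$. Thus $\tau=EF\{(y+y')/2-U\}$ is a mean of plateau levels and lies in $\cI_F$, a contradiction.
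\end{proof}

For Remark \ref{thresh}, estimate both propensities consistently on half of the sample and truncate them to $[\kappa,1-\kappa]$. List the regimes whose rules equal $1$ exactly on finite unions of dyadic cubes. By positivity, their values approach the optimum. On the other half, the two-stage inverse probability weighted estimates of $F^\pi(\lambda)$ are consistent uniformly over the first $n$ regimes, by Hoeffding's inequality. Choose the regime with the smallest estimate.

\subsection{Classes that are not certifiable}\label{cores}

Weak convergence of functions refers to $L^2$. The set $\cE_\kappa$ is weakly compact and metrizable, and its weak and norm Borel sets coincide.

Call a nonempty set $D$ a \emph{core} of $\cE$ if its norm closure $\overline D$ lies in $\cE$ and the following holds. For every $e\in D$ and $\rho>0$ there are $e_j\in D$ and $\bar e\in\cE$ with
\begin{equation}\label{core}
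\|e_j-e\|<\rho,\qquad e_j\to\bar e\text{ weakly},\qquad \inf_j\|e_j-\bar e\|>0 .
\end{equation}

We use two published theorems.
\begin{itemize}
\item (Jayne and Rogers, 1982; see also Ka\v{c}ena et al., 2012.) Let $f$ map a Borel subset $X$ of a Polish space into a metric space. If preimages of $F_\sigma$ sets are $F_\sigma$ in $X$, then $X$ is a countable union of relatively closed sets on each of which $f$ is continuous.
\item (Kechris, Louveau and Woodin; see Kechris, 1995, Theorem 21.22.) Let $A$ and $B$ be disjoint subsets of a Polish space, with $A$ analytic. If no $F_\sigma$ set contains $A$ and misses $B$, then there is a Cantor set $\mathcal K\subset A\cup B$ in which $\mathcal K\cap B$ is countable and dense.
\end{itemize}

\begin{lem}\label{structure}
(i) Suppose that $\cE=\bigcup_{k\ge1}\cE^k$, where each $\cE^k$ is weakly closed relative to $\cE$ and the weak and norm topologies agree on it. Then $\cE$ is certifiable. (ii) A Borel class that is not certifiable has a core.
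\end{lem}

\begin{proof}
(i) Choose functions $|g_l|\le1$ with dense span in $L^2(\mu)$. The weak topology of $\cE_\kappa$ is metrized by $\varrho(e,e')=\sum_l2^{-l}|\int g_l(e-e')\,d\mu|$. Define $\wh\varrho(e')$ by replacing $\int g_le\,d\mu$ with the sample mean of $g_l(H_1)\one\{A_1=1\}$. Since $E\wh\varrho(e)\le n^{-1/2}$, the set $W_n=\{e':\wh\varrho(e')<n^{-1/3}\}$ contains $e$ with probability tending to one. On that event it lies within $\varrho$-distance $2n^{-1/3}$ of $e$.

Let $k$ be the least index for which $W_n\cap\cE^k$ is nonempty. Take $\wh e_n$ in this intersection and let $\wh r_n$ be its norm diameter. If there is no such index, take $(\wh e_n,\wh r_n)=(1/2,1)$. Since $W_n$ is open, these choices can be made measurably from countable norm-dense subsets of the $\cE^k$.

On the event above and for large $n$, closedness implies that $k$ is the least index with $e\in\cE^k$. Then $\|\wh e_n-e\|\le\wh r_n$. Agreement of the topologies at $e$ gives $\wh r_n\to0$.

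(ii) Apply (i) and the Jayne--Rogers theorem to the identity from $\cE$, with the weak topology, into $L^2(\mu)$. There must be a norm-closed $C$ such that $C\cap\cE$ is not weakly $F_\sigma$ in $\cE$. The second theorem gives a weak Cantor set $\mathcal K\subset\cE$ in which $\mathcal K\setminus C$ is countable and dense.

The norm is weakly lower semicontinuous, so its continuity points on $\mathcal K$ form a dense $G_\delta$. Let $D$ consist of those that lie in $C$. Only countably many points have been removed, so $D$ is weakly dense in $\mathcal K$. Also $\overline D\subset\mathcal K$, because $\mathcal K$ is weakly compact.

Weak convergence together with convergence of norms implies norm convergence. Hence each $e\in D$ has a weakly open neighborhood in $\mathcal K$ within norm distance $\rho$ of $e$. In it choose $\bar e\notin C$, and choose $e_j\in D$ tending weakly to $\bar e$. Then $\|e_j-\bar e\|\ge\operatorname{dist}(\bar e,C)>0$.
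\end{proof}

The proof of Theorem \ref{first} uses only the existence of a core. In view of Section \ref{suff}, it also shows that a class with a core is not certifiable. The table in Section \ref{examples} now follows.
\begin{itemize}
\item The H\"older class is a countable union of norm-compact sets, so (i) applies.
\item On the two-valued class $\|e-1/2\|$ is constant. Weak and norm convergence therefore agree, and (i) applies.
\item The three-valued class is norm closed and is its own core. On a small set, replace $e$ by $e_j=1/2+\sigma_j/6$, where the $\sigma_j$ are Rademacher functions on that set.
\item For the continuous class, take disjoint infinite sets $N_k$ of positive integers. Let $D$ consist of the functions $1/2+(1/2-\kappa)\sum_{k\ge1}4^{-k}\cos(2\pi n_kh)$ with $n_k\in N_k$. By orthogonality, each $n_k$ is eventually constant along a Cauchy sequence, so $D$ is norm closed. Sending $n_k\to\infty$ for one large $k$ gives \eqref{core}.
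\end{itemize}

\subsection{From hidden confounding to a fixed law}

Say that laws $P_j$ \emph{mimic} $P'$ if $P_j^n(E)\to(P')^n(E)$ for every $n$ and every event $E$. It suffices that, relative to one probability measure, their densities are uniformly bounded and converge weakly to that of $P'$. Indeed, tensor powers of these densities also converge weakly. Mimicking is preserved by a common Markov kernel.

Given \eqref{core}, put $t_j=(\kappa/2)(\bar e/e_j-1)$, so that $|t_j|\le1/2$. Pass to a subsequence along which $t_j$ has a weak limit $t$. The identity
\[
\frac{\bar e}{e_j}-1=\frac{\bar e-e_j}{\bar e}+\frac{(\bar e-e_j)^2}{\bar e\,e_j}
\]
gives the last of the following three properties:
\begin{equation}\label{tilt}
e_jt_j\to0\text{ weakly},\qquad t_j\to t\text{ weakly},\qquad \int t\,d\mu>0 .
\end{equation}
Thus $t_j$ averages out among the treated but not in the population.

Consider laws in $\cP_0$ with propensities $e_j$ and a common conditional law of $X_2$ under $A_1=-1$. Under $A_1=1$, let $X_2$ have law $G_{h,s_j(h)}$, where $s\mapsto G_{h,s}$ is affine on $[-1,1]$. Then:
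\begin{equation}\label{mimic}
\text{if $e_j\to\bar e$ and $e_js_j\to\bar e s$ weakly, these laws mimic the law given by $(\bar e,s)$.}
\end{equation}
To see this, note that $G_{h,s}\le2G_{h,0}$. The densities relative to the law given by $(1/2,0)$ are therefore affine in $(e_j,e_js_j)$ with bounded coefficients.

Fix an estimator, and let $\wh B_n$ be the set to which it assigns $A_1=1$.

\begin{lem}\label{baire}
Let a nonempty complete metric space $(\cZ,\Delta)$ index laws $P_\theta$ continuously in total variation, with $|\Lambda_\theta-\Lambda_{\theta'}|\le\Delta(\theta,\theta')$. Fix $y$ and $p\in(0,1]$. Suppose that every nonempty open subset of $\cZ$ contains a sequence $\theta_j$ whose laws mimic some $P'$ satisfying
\[
\liminf_n P'\Big\{\liminf_j\Lambda_{\theta_j}(\wh B_n,y)>\tau\Big\}\ge p .
\]
Then $\limsup_nP_\theta(q^{\wh\pi_n}\le y)\ge p$ for all $\theta$ in a dense $G_\delta$ set, the quantile being evaluated under $P_\theta$.
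\end{lem}

\begin{proof}
Fix $k$ and a nonempty open set. Choose $n\ge k$ for which the displayed event has probability above $p-1/k$. That event is the increasing union of
\[
E_l=\{\Lambda_{\theta_j}(\wh B_n,y)\ge\tau+1/l\text{ for all }j\ge l\}.
\]
Choose $l$ with $P'(E_l)>p-1/k$, and then $j\ge l$ with $P_{\theta_j}(E_l)>p-1/k$. For all $\theta$ near $\theta_j$ we have $P_\theta(E_l)>p-1/k$, and $\Lambda_\theta(\wh B_n,y)\ge\tau$ on $E_l$. By \eqref{dom}, the set
\[
\{\theta:P_\theta(q^{\wh\pi_n}\le y)>p-1/k\text{ for some }n\ge k\}
\]
therefore contains a dense open set. Intersect over $k$ and apply Baire's theorem.
\end{proof}

Below, the distance between two measurable maps is the measure of the set where they differ. This metric is complete, since a sequence with summable successive distances is eventually constant almost everywhere. Note also that in $\cP_0$ the function $K(\cdot\mid h,a)$ is the conditional distribution function of $X_2+\epsilon$. We specify the law of $X_2$ by writing $K$ as a finite mixture of translates of $F$.

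\subsection{Proof of Theorem \ref{first}(A)}\label{proofA}

\emph{Outcome distributions.} Choose plateau levels $p_0<\tau<p_1$, and $b>0$ such that each is maintained on a closed interval of length $4b$. For bounded errors take levels $0$ and $1$, so that $b$ is arbitrary. Mixing two translates of $F$ gives $\alpha>0$ and distribution functions $K_s$, affine in $s\in[-1,1]$, with
\[
K_s=\tau+\alpha s\quad\text{on }[-2b,2b].
\]
Let $z$ be a support point of $F$, so that $F(z-b)<F(z+b)$. Put $K_*(y)=\omega F(y+z)+(1-\omega)K_s(y)$. For small $\omega>0$ we can choose $s$ so that $K_*(-b)$ and $K_*(b)$ average to $\tau$. Then $K_*(\pm b)=\tau\pm\xi$ with $\xi>0$. This is the treatment available as a hedge.

\emph{Parameter space.} Let $D$ be a core. A parameter consists of a propensity $e$, a set $R$, and functions $s^+$ and $s^-$ into $[-1,1]$ that vanish on $R$. Treatment $-1$ has distribution function $K_{s^-(h)}$. Treatment $1$ has $K_*$ on $R$ and $K_{s^+(h)}$ elsewhere. Put $w=\min(s^+,s^-)$.

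Let $\cZ$ consist of the parameters with $e\in\overline D$ and $\int w\,d\mu=0$. Let $\Delta$ be $\|e-e'\|$ plus the measure of the set where $(\one_R,s^+,s^-)$ differ. This space satisfies the completeness and continuity conditions of Lemma \ref{baire}. On its nonempty open subset $\{\mu(R)>0\}$ we have $\ys>-b$, by giving treatment $1$ on $R$ and the better treatment elsewhere.

Suppose that an estimator violates \eqref{loss} at every law in $\cP_0$ with bounded $X_2$. We verify Lemma \ref{baire} with $y=-2b$ and $p=1/2$. Its conclusion, at a point with $\mu(R)>0$, is a contradiction.

\emph{The law $P'$.} Start from $\theta\in\cZ$ with $e\in D$; such points are dense. Take $e_j,\bar e,t_j,t$ from \eqref{core} and \eqref{tilt}, with $\rho$ small. Choose disjoint sets $L_1\subset\{t>0\}$ and $L_2$ of the same small measure $\nu>0$. Put $J=\int_{L_1}t\,d\mu\in(0,\nu/2]$, and choose $\gamma>0$ with $\gamma(1+1/\xi)<J$.

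Remove these sets from $R$. Reset $(s^+,s^-)$ to $(0,1)$ on $L_1$ and to $(0,0)$ on $L_2$. Now $|\int w\,d\mu|\le2\nu$. The original sets $\{w\ge0\}$ and $\{w\le0\}$ both have positive measure, which we may assume exceeds $5\nu$. Outside $L_1\cup L_2$, reset $(s^+,s^-)$ to $(-1,-1)$ on part of the first set or to $(1,1)$ on part of the second, and remove that part from $R$. Since $\mu$ is atomless, a part of measure at most $3\nu$ makes $\int w\,d\mu=-\gamma$ exactly.

Let $P'$ be the resulting law with propensity $\bar e$, and let $R$ now denote the reduced set. Under $P'$ we have $\ys>2b$, so $\liminf_nP'(q^{\wh\pi_n}>b)\ge1/2$. Moreover, $\Lambda'(B,b)\ge\tau-\alpha\gamma+\xi\mu(B\cap R)$ for every $B$. Hence $q^{\wh\pi_n}>b$ forces
\begin{equation}\label{forceA}
\mu(\wh B_n\cap R)<\alpha\gamma/\xi .
\end{equation}

\emph{The sequence $\theta_j$.} Choose Rademacher functions $\sigma_j$ on $L_2$ such that $\sigma_j\to0$ and $e_j\sigma_j\to0$ weakly. A sufficiently fast subsequence of a Rademacher system has this property. Put
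\[
v_j=\frac2\nu\Big(\int_{L_1}t_j\,d\mu-\gamma\Big),
\]
which lies in $[0,1]$ for large $j$. Modify the parameter of $P'$ by using propensity $e_j$, with $s^+=t_j$ on $L_1$ and $s^+=v_j\sigma_j$ on $L_2$. The resulting $\theta_j$ has
\[
\int w\,d\mu=-\gamma+\int_{L_1}t_j\,d\mu-v_j\nu/2=0 .
\]
Thus $\theta_j\in\cZ$ and $\Delta(\theta_j,\theta)\le\rho+5\nu$. Its laws mimic $P'$ by \eqref{tilt} and \eqref{mimic}.

Let $B$ satisfy \eqref{forceA}, and consider the contributions to $\Lambda_{\theta_j}(B,-2b)-\tau$. The set $L_1$ contributes at least $\alpha\int_{L_1}t_j\,d\mu$. The contribution of $L_2$ tends to zero. The set $R$ contributes at least $-\mu(B\cap R)$, and the remainder at least $-\alpha\gamma$. Therefore
\[
\liminf_j\Lambda_{\theta_j}(B,-2b)-\tau\ge\alpha\{J-\gamma(1+1/\xi)\}>0,
\]
as required. \qed

\subsection{Proof of Theorem \ref{first}(B) and necessity in Theorem \ref{main}}

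\emph{Outcome distributions.} Write $\tau=\omega p_0+(1-\omega)p_1$ with plateau levels $p_0\le\tau\le p_1$ and $\omega\in(0,1]$. If $\tau$ is itself a plateau level, take $p_0=p_1=\tau$. Let $z_0=\sup\{x:F(x)=p_0\}$, which is finite. Choose $b>0$ and $z_1$ so that $F=p_0$ on $[z_0-2b,z_0)$ and $F=p_1$ on $[z_1-b,z_1]$. For $v\in(-b,b]$ put
\[
C_v(y)=\omega F(y-v+z_0)+(1-\omega)F(y+z_1).
\]
For $y\in[-b,0]$, this equals $\tau$ if $y<v$ and exceeds $\tau$ if $y>v$. Treatment $-1$ will always have distribution function $C_b$, which equals $\tau$ on $[-b,0]$.

For $i\ge1$ let $y_i=-b/(i+1)$, and choose $v_i\in(y_i,y_{i+1})$. Put
\[
\beta_i=\{C_{v_i}(y_{i+1})-\tau\}/2,\qquad\eta=\min(\tau,1-\tau),\qquad\alpha_i=\eta\beta_i .
\]
Choose $M_i$ with $F(M_i-b)\ge1-\eta/i$ and $F(-M_i)\le\eta/i$. For $|s|\le1$ define
\[
K_{i,s}(y)=(1-\beta_i)C_{v_i}(y)+\beta_i\{(\tau+\eta s)F(y+M_i)+(1-\tau-\eta s)F(y-M_i)\}.
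\]
This is affine in $s$. On $[-b,0]$ the term in braces is within $\eta/i$ of $\tau+\eta s$, and $(1-\beta_i)C_{v_i}(y_{i+1})\ge\tau+\beta_i$. Hence
\begin{align}
|K_{i,s}(y)-\tau-\alpha_is|&\le\alpha_i/i, && -b\le y\le y_i,\label{k1}\\
K_{i,s}(y)&\ge\tau+\alpha_i, && y\ge y_{i+1}.\label{k2}
\end{align}

\emph{Parameter space.} A parameter is $\theta=(e,\iota,s)$, where $\iota(h)$ is a positive integer and $|s(h)|\le1$. Treatment $1$ has distribution function $K_{\iota(h),s(h)}$. Let $\cZ$ consist of the parameters with $e\in\overline D$, where $D$ is a core. Let $\Delta$ be $\|e-e'\|$ plus the measure of the set where $(\iota,s)$ differ.

By \eqref{k2}, every such law has $d(h,0)<0$ and $\ys\le0$. If
\begin{equation}\label{witness}
\mu\{\iota\ge k,\ s<-1/\iota\}>0,
\end{equation}
then treating just this set gives $\ys>y_k$, by \eqref{k1}. For each $k$, condition \eqref{witness} defines a dense open subset of $\cZ$. Thus $\ys=0$ on a dense $G_\delta$. It remains to show that an estimator consistent over the laws in (B) satisfies Lemma \ref{baire} with $y=-b$ and $p=1$. The two dense $G_\delta$ sets then intersect, which is a contradiction.

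\emph{The law $P'$.} Parameters with $e\in D$ and bounded $\iota$ are dense. Start from one, with $\iota\le l$, and take $e_j,\bar e,t_j,t$ as before, with $\rho$ small. Choose $\gamma>0$ and a set $L\subset\{t\ge7\gamma\}$ of small positive measure.

On $L$ reset $s=-\gamma$. Reset $\iota$ there to take exactly the integer values above $\max(l,1/\gamma)$, each on a set of positive measure. Let $P'$ be this law with propensity $\bar e$. It satisfies \eqref{witness} for all $k$, so it has $\ys=0$. Consistency gives $\Lambda'(\wh B_n,y_{l+1})<\tau$ with probability tending to one.

Write $a(h)=\alpha_{\iota(h)}$. Apply \eqref{k2} off $L$ and \eqref{k1} on $L$. On the event just described, $B=\wh B_n$ satisfies
\begin{equation}\label{forceB}
\int_{B\setminus L}a\,d\mu<2\gamma\int_{B\cap L}a\,d\mu .
\end{equation}

\emph{The sequence $\theta_j$.} Keep the new $\iota$, use propensity $e_j$, and set $s=t_j-\gamma$ on $L$. Since $\gamma\le1/14$, we have $|s|\le1$. The resulting $\theta_j\in\cZ$ are within $\rho+\mu(L)$ of the starting point, and their laws mimic $P'$ by \eqref{tilt} and \eqref{mimic}. For $B$ satisfying \eqref{forceB}, inequality \eqref{k1} gives
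\[
\Lambda_{\theta_j}(B,-b)-\tau\ge\int_{B\cap L}a(t_j-2\gamma)\,d\mu-2\int_{B\setminus L}a\,d\mu\ge\int_{B\cap L}a(t_j-6\gamma)\,d\mu .
\]
The last term converges to a limit of at least $\gamma\int_{B\cap L}a\,d\mu$, which is positive by \eqref{forceB}. This proves (B), and with it the necessity in Theorem \ref{main}. \qed

\subsection{Proof of Theorem \ref{second}}

Here a rapidly varying part of the regression function imitates a component of the error.

\emph{Parameter space.} Let $\epsilon$ be uniform on $[-1,1]$, and take $K_s$, $K_*$ and $\alpha$ from Section \ref{proofA} for the given $b$. Let $A_1$ be a fair coin, and let $X_2$ be uniform on $[0,1]$ and independent of $(H_1,A_1)$. A parameter $\theta=(Q_1,Q_{-1},g)$ consists of Borel functions of $H_2$. It specifies $Y=Q_{A_2}(H_2)+\epsilon$ and the second-stage propensity $g\in[\kappa,1-\kappa]$. Put $\Delta(\theta,\theta')=2P\{\theta(H_2)\ne\theta'(H_2)\}$.

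Let $\cZ_0$ consist of the parameters that take finitely many values, are constant in $x_2$ on each cell of a finite partition of $[0,1]$ into intervals, and satisfy
\[
K(\cdot\mid h,-1)=\tau\text{ on }[-2b,2b]\text{ for all }h,\qquad \inf_hK(b\mid h,1)>\tau .
\]
Let $\cZ$ be its closure. The open subset $\{\ys>-b\}$ is nonempty, since treatments $-1$ and $1$ can be given $K_0$ and $K_*$. Suppose that an estimator violates \eqref{loss} throughout $\cP_1$. As in Section \ref{proofA}, it suffices to verify Lemma \ref{baire} with $y=-2b$ and $p=1/2$.

\emph{The law $P'$.} Start from $\theta\in\cZ_0$, and put $\xi=\inf_hK(b\mid h,1)-\tau$. Choose a small $\beta>0$ and a set $L$ of small positive measure. Define two probability vectors on $\{-1,0,1\}$ by
\[
\psi=(\beta\tau,\ 1-\beta,\ \beta-\beta\tau),\qquad\psi'=\psi+(\zeta,0,-\zeta).
\]
Take $\zeta>0$ so small that $\psi'$ is positive and $\psi/(2\psi')\in[\kappa,1-\kappa]$ coordinatewise. Choose $\gamma\in(0,1)$ with $\alpha\gamma(1+1/\xi)<\zeta$.

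Let $N=\{H_1\in L,A_1=1\}$. On $N$, reset $g=1/2$, and reset $Q_1$ to a step function of $x_2$ for which $Q_1+\epsilon$ has distribution function $K_{-\gamma}$. Choose $M$ so that $M-2b-1$ exceeds $|Q_1|$ everywhere and exceeds $|Q_{-1}|$ off $N$. On $N$ reset $Q_{-1}=Q_1-2M$.

Let $P'$ use these functions and the error $\epsilon+MZ$, where $Z\sim\psi$ is independent of everything else. After the error mean is moved into $m$, we have $P'\in\cP_1$. On $[-2b,2b]$, adding $MZ$ changes each $K$ to $(1-\beta)K+\beta\tau$. It thus multiplies $K-\tau$ by $1-\beta$.

Treating only $L$ shows that $\ys>2b$ under $P'$. Hence $\liminf_nP'(q^{\wh\pi_n}>b)\ge1/2$. On this event $B=\wh B_n$ satisfies
\begin{equation}\label{forceC}
\xi\mu(B\setminus L)<\alpha\gamma\mu(B\cap L).
\end{equation}

\emph{The sequence $\theta_j$.} Take a finite interval partition on whose cells the modified functions are constant in $x_2$. Let $V_j$ be the fractional part of $j$ times the relative position of $X_2$ in its cell. It is uniform and independent of $(H_1,A_1)$ and the cell. Using step functions of $V_j$ that do not depend on $j$, define $Z_1$ and $Z_{-1}$ as follows.
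\begin{itemize}
\item Off $N$, let $Z_1=Z_{-1}\sim\psi$, and leave $g$ unchanged.
\item On $N$, let $Z_1\sim\psi'$ and $Z_{-1}\sim\psi$ be independent, and set $g=\psi(Z_1)/\{2\psi'(Z_1)\}$.
\end{itemize}
Let $\theta_j$ have this propensity, regression functions $Q_a+MZ_a$, and the original error $\epsilon$.

The law of $(H_2,A_2,Z_{A_2})$ has a bounded density relative to the law of $(H_2,A_2,Z)$ under $P'$. For each value of the last two coordinates, on $N$ and off $N$, this density is a fixed step function of $V_j$ with mean one. On $N$ this holds because $A_2=a$ and $Z_a=z$ occur together with probability $\psi(z)/2$. Rapidly rescaled periodic functions converge weakly to their means, so the densities converge weakly to one. The outcome is produced by a common Markov kernel, and hence the laws $P_{\theta_j}$ mimic $P'$.

Off $N$, the functions $K$ under $\theta_j$ equal those under $P'$. On $N$, treatment $A_2=1$ remains optimal, and $K=\tau+\zeta-(1-\beta)\alpha\gamma>\tau$ on $[-2b,2b]$. Thus $\theta_j\in\cZ_0$, and $\Delta(\theta_j,\theta)\le\mu(L)+2\beta$. For $B$ satisfying \eqref{forceC},
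\begin{align*}
\Lambda_{\theta_j}(B,-2b)-\tau&\ge(\zeta-\alpha\gamma)\mu(B\cap L)-\mu(B\setminus L)\\
&\ge\{\zeta-\alpha\gamma(1+1/\xi)\}\,\mu(B\cap L)>0 .
\end{align*}
The bound does not depend on $j$, so Lemma \ref{baire} applies. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alipour-Vaezi, M., Zhong, H., and Khodadadian, S. (2026). Risk-sensitive reinforcement learning with smoothed quantile objectives. arXiv:2608.22227.
\item Aronow, P. M., Robins, J. M., Saarinen, T., S\"avje, F., and Sekhon, J. (2021). Nonparametric identification is not enough, but randomized controlled trials are. arXiv:2108.11342.
\item Boeken, P., Skapinakis, E., Genin, K., and Mooij, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.
\item Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. \emph{Annals of Statistics}, 22, 106--117.
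\item Feldman, D. and Tucker, H. G. (1966). Estimation of non-unique quantiles. \emph{Annals of Mathematical Statistics}, 37, 451--457.
\item Guggenberger, P., Mehta, N., and Pavlov, N. (2026). Minimax regret treatment rules with finite samples when a quantile is the object of interest. arXiv:2601.03428.
\item Jayne, J. E. and Rogers, C. A. (1982). First level Borel functions and isomorphisms. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees}, 61, 177--205.
\item Ka\v{c}ena, M., Motto Ros, L., and Semmes, B. (2012). Some observations on `A new proof of a theorem of Jayne and Rogers'. \emph{Real Analysis Exchange}; arXiv:1112.0350.
\item Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}. Springer.
\item Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. \emph{Annals of Mathematical Statistics}, 31, 140--150.
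\item Linn, K. A., Laber, E. B., and Stefanski, L. A. (2014). Interactive Q-learning for probabilities and quantiles. arXiv:1407.3414.
\item Murphy, S. A. (2003). Optimal dynamic treatment regimes. \emph{Journal of the Royal Statistical Society, Series B}, 65, 331--355.
\item Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. In \emph{Proceedings of the Second Seattle Symposium in Biostatistics}. Springer.
\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 16, 285--319.
\item Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. \emph{Statistics}, 21, 169--184.
\item Stone, C. J. (1977). Consistent nonparametric regression. \emph{Annals of Statistics}, 5, 595--620.
\item Sutherland, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.
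\item Wang, L., Zhou, Y., Song, R., and Sherwood, B. (2018). Quantile-optimal treatment regimes. \emph{Journal of the American Statistical Association}, 113, 1243--1254.
\item Xia, J., Zhang, J., and Kong, D. (2025). A sequential classification learning for estimating quantile optimal treatment regimes. arXiv:2507.11255.
\item Zhang, B., Tsiatis, A. A., Laber, E. B., and Davidian, M. (2013). Robust estimation of optimal dynamic treatment regimes for sequential treatment decisions. \emph{Biometrika}, 100, 681--694.
\end{list}

\end{document}
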